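# Consensus of Multi-agent Systems Beyond the Eigenratio Bound by Asynchronous Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether triggering, normally a way to save transmissions, can make a leader-following multi-agent system (MAS) reach consensus when it otherwise cannot. The followers are identical discrete-time linear systems that share one static gain and hold their inputs between their own triggering times. With transmission at every step, unstable agents can be synchronized only if the eigenratio of the graph is small enough. We show that asynchronous triggering removes this limit for two classes of agents. The first consists of all stabilizable agents whose eigenvalues on or outside the unit circle lie within $1/2$ of $1$. The second is a class of single-input agents containing almost every controllable unstable oscillator of order two. The graph must have a leader-rooted spanning tree, and either strongly connected followers or normalized weights. One gain and one periodic schedule then give consensus at any rate slower than the stable open-loop modes, with an arbitrarily small fraction of the transmissions. For scalar agents with a pole in $(1,3)$, a single gain serves all leader-rooted graphs with rational normalized weights. A design can be found from sufficiently accurate noisy data. These are existence results, with no bound on the period or on the tolerable noise.

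## I. Introduction

Leader-following consensus asks a group of agents to track a leader using only relative measurements. Under self-triggered control, each agent decides at one transmission when the next will occur, and holds its input in between. Li, Wang, Sun, Wang and Chen [1] designed such a scheme for unknown linear MASs from noisy data, using lifted system matrices as in the single-plant work [2]. In these papers, and in studies of asynchronous sampling such as [3], a skipped transmission is a perturbation that the network must tolerate.

Networks that never skip a transmission have a well-known limit. For stabilizable single-input agents on an undirected graph, You and Xie [4] showed that a common static gain achieves consensus if and only if

$$\prod_{|\alpha|\ge1}|\alpha|<\frac{\kappa+1}{\kappa-1}. \tag{1}$$

Here $\alpha$ runs over the eigenvalues of an agent, and $\kappa$ is the ratio of the extreme nonzero Laplacian eigenvalues. Leader-following and directed versions appear in [5]. The bound limits the size of sparse grounded networks [6]. It matters for data-driven design even when the plant is marginally stable, because noisy data are typically consistent with unstable plants too.

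Known ways to relax such limits change the controller, by adding a dynamic filter [7] or by varying the gains in time [8], [9]. Artstein [10] stabilized single plants by timed switching among several feedback laws. The protocol of [1] has none of these freedoms, but it does give every follower its own clock. This suggests a question that, to our knowledge, has not been asked: *can the triggering times alone synchronize a network that no gain synchronizes under full communication?*

There are two obstacles. Triggering times are integers, so they cannot be adjusted continuously. The only continuous parameter is the common gain, whose size does not grow with the network. We overcome both by letting one follower act while the others sleep, and combining this with a cancellation idea of Bochi and Morris [11].

The contributions are the following.

1. For the agents and graphs in Assumptions 1 and 2, we prove consensus with one static gain, whatever the eigenratio and the number of agents (Theorem 1).
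2. For scalar agents with a pole in $(1,3)$, we show that one gain works on all leader-rooted graphs with rational normalized weights (Theorem 2). Scalar agents on a common clock remain subject to (1) (Lemma 1).
3. We give a terminating design procedure from sufficiently accurate data (Corollary 1), and two explicit examples of period two.

Section II formulates the problem, Section III proves the results, Section IV gives the examples, and Section V concludes.

*Notation.* We write $r(M)$ for the spectral radius, $\sigma_j(M)$ for the $j$th largest singular value, and $\wedge^qM$ for the $q$th exterior power. Thus $\|\wedge^qM\|=\sigma_1\cdots\sigma_q$, and $r(\wedge^qM)$ is the product of the $q$ largest eigenvalue moduli. The $e_i$ are standard basis vectors. A property holds for *generic* $K$ if it holds outside a countable union of proper algebraic sets. Generic gains are dense.

## II. Preliminaries and Problem Formulation

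### A. Graph theory

Node $0$ is the leader and nodes $1,\dots,N$ are followers. Follower $i$ gives weight $a_{ij}\ge0$ to node $j\ne i$. Define $H\in\mathbb R^{N\times N}$ by $H_{ij}=-a_{ij}$ for $j\neq i$ and $H_{ii}=\sum_{j\ne i}a_{ij}$, where the sum includes the leader. The weights are *normalized* if every $H_{ii}=1$.

**Assumption 1 (Communication topology).** The graph has a directed spanning tree rooted at the leader. Moreover, for some $\bar h>0$, every strongly connected component of the follower graph contains a follower with $H_{ii}=\bar h$.

The first part makes $H$ nonsingular. The second is automatic if the followers are strongly connected or the weights are normalized. Rescaling the gain, we take $\bar h=1$ in Section III.

### B. Distributed self-triggered control

As in [1], the leader obeys $x_0(t+1)=Ax_0(t)$. The followers obey $x_i(t+1)=Ax_i(t)+Bu_i(t)$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. Let $\delta_i=x_i-x_0$ and $z_i=\sum_{j\ne i}a_{ij}(x_i-x_j)=\sum_jH_{ij}\delta_j$. Follower $i$ applies $u_i=Kz_i(t_k^i)$ until its next triggering time, so

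$$\delta_i(t+1)=A\delta_i(t)+BKz_i(t_k^i),\qquad t_k^i\le t<t_{k+1}^i. \tag{2}$$

We replace the threshold rule of [1] by the simplest self-triggering mechanism, a periodic table. A *pattern* $w$ of length $|w|=T$ lists which followers trigger at each of the times $0,\dots,T-1$, with all of them triggering at time $0$. Its *load* is the largest fraction of these times at which any one follower triggers.

The lifted matrix $M_w$ is defined by $\delta(T)=M_w\delta(0)$. It is polynomial in $(A,B,K)$, and concatenating patterns multiplies lifted matrices. At each step, the errors and held inputs are updated by one of $2^N$ matrices. Hence, on any bounded set of gains, there is $C_0\ge1$ with

$$\|M_w\|\le C_0^{|w|}\quad\text{for all }w. \tag{3}$$

We say that $(K,w)$ *achieves consensus at rate* $\gamma<1$ if $r(M_w)<\gamma^{|w|}$. Repeating $w$ then gives $\|\delta(t)\|\le c\,\gamma^t\|\delta(0)\|$ for some constant $c$.

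**Lemma 1 (Limit of a common clock).** Let $n=p=1$ and $A=a>1$. Suppose that $H$ has real positive eigenvalues, whose extreme ratio satisfies $\kappa\ge(a+1)/(a-1)$. Then no gain and no rule that triggers all followers together, state-dependent or not, gives consensus from every initial state. If $H$ is diagonal, no asynchronous rule does either.

*Proof.* Put $k=-BK$. During $s$ steps of holding, an eigenvector of $H$ with eigenvalue $\lambda$ is multiplied by
$$1-(1+a+\dots+a^{s-1})(k\lambda-a+1).$$
This factor has modulus at least one for every $s$, unless $a-1<k\lambda<a+1$. The two extreme eigenvalues cannot both satisfy this condition. If $H$ is diagonal, the argument applies to each follower separately. ∎

The diagonal case shows that the second part of Assumption 1 cannot simply be dropped.

### C. Pre-collected data

Suppose that one follower records data matrices $\Delta,U_d,\Delta_+$ satisfying $\Delta_+=A_{\rm tr}\Delta+B_{\rm tr}U_d+W$ with $\|W\|\le\varepsilon$. This is a special case of the noise model in [1]. The systems consistent with the data form the set

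$$\Sigma=\{[A\ B]:\|\Delta_+-A\Delta-BU_d\|\le\varepsilon\}.$$

Let $\underline\sigma=\sigma_{n+p}([\Delta^\top\ U_d^\top])$. If $\underline\sigma>0$, every member of $\Sigma$ lies within $2\varepsilon/\underline\sigma$ of the true system.

## III. Consensus by Asynchronous Triggering

The idea is as follows. While all other followers hold, follower 1 forms an isolated loop. Its timing sets one scalar in the lifted matrix, and this scalar can be made tiny or huge, with either sign. A small change of $K$ then produces an exact cancellation. Each cancellation turns strong contraction of $(q+1)$-dimensional volumes into strong contraction of $q$-dimensional volumes. We repeat this until $q=1$.

### A. Gain design for one agent

Let $(A,b)$ be a controllable single-input pair with characteristic polynomial $\chi$. Put $D=A+bK$ and $G_s=I+A+\dots+A^{s-1}$. An isolated loop that holds for $s$ steps has the lifted matrix

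$$L_s=A^s+G_sbK=I+G_s(D-I),\qquad L_0=I.$$

The *duration* of a product $L_{s_m}\cdots L_{s_1}$ is $\sum_js_j$. Let $K_0$ be the deadbeat gain and $D_0=A+bK_0$.

**Definition 1 (Admissible pair).** The controllable pair $(A,b)$ is *admissible* if all eigenvalues of $A$ have modulus at least one, $\det A>0$, and at $K=K_0$ some product $F$ of matrices $L_s$, of duration $T$, satisfies $r(F)>r(A)^T$.

The last condition says that badly timed holds can make the deadbeat loop grow faster than the open loop.

For a general pair $(A,B)$, the *unstable part* is the pair induced on the quotient by the stable invariant subspace of $A$. Let $r_{\rm s}$ be the largest modulus of an eigenvalue of $A$ in the open unit disc, with $r_{\rm s}=0$ if there is none.

**Assumption 2 (Agents).** One of the following holds.

(a) $(A,B)$ is stabilizable, and every eigenvalue with $|\alpha|\ge1$ satisfies $|\alpha-1|\le1/2$.

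(b) There is a single input, and the unstable part is admissible.

Every stabilizable continuous-time plant satisfies (a) when sampled fast enough, with a sampling period that does not depend on the graph.

We use companion coordinates, with $A$ invertible. There $b=e_n$, the matrix $D_0$ is the upper shift, and

$$D_0^{n-1}=e_1e_n^\top,\qquad Ae_1=-\chi(0)e_n,\qquad e_n^\top(zI-A)^{-1}e_n=\frac{z^{n-1}}{\chi(z)}. \tag{4}$$

Since $\chi(0)\ne0$, the pair $(A,e_1)$ is controllable and $(e_n^\top,A)$ is observable.

**Lemma 2 (Tests for admissibility).** Let $(A,b)$ be controllable, with $\det A>0$ and eigenvalues $|\alpha_1|\ge\dots\ge|\alpha_n|\ge1$. The pair is admissible in each of these cases.

(i) $|\alpha_1-1|\prod_{j\ge2}|1-\alpha_1/\alpha_j|<1$. This holds in particular if all $|\alpha_j-1|\le1/2$.

(ii) $\alpha_2=\bar\alpha_1$, the modulus $|\alpha_1|$ exceeds $1$ and every $|\alpha_j|$ with $j\ge3$, the argument of $\alpha_1$ is not in $\pi\mathbb Q$, and
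$$\omega:=\frac{\alpha_1^n}{(\alpha_1-1)\chi'(\alpha_1)}\notin[0,1].$$

*Proof.* Take $K=K_0$.

(i) Let $\theta_s=e_n^\top L_se_1$. Since $L_se_1=e_1-G_se_1=\chi(0)G_{s-1}e_n$, (4) gives
$$\sum_{s\ge2}\theta_sz^{s-2}=\frac{\chi(0)}{(1-z)\prod_j(1-\alpha_jz)}.$$
If the pair is not admissible, then $|\theta_s|=r(L_sD_0^{n-1})\le|\alpha_1|^{s+n-1}$. At $z=x/\alpha_1$ with $0<x<1$, the series is then bounded in modulus by $|\alpha_1|^{n+1}/(1-x)$. Letting $x\to1$ yields
$$|\det A|\le|\alpha_1|\,|\alpha_1-1|\prod_{j\ge2}|\alpha_1-\alpha_j|,$$
which contradicts the hypothesis. For the special case, note that $|\alpha_1-\alpha_j|\le1\le|\alpha_j|$.

(ii) Let $P$ be the spectral projection of $A$ at $\alpha_1$. From $K_0(zI-A)^{-1}b=1-z^n/\chi(z)$ we get $K_0Pb=-(\alpha_1-1)\omega$. Choose $\zeta$ with $\zeta(1-\omega)=|1-\omega|$, and let $s\to\infty$ so that $(\alpha_1/|\alpha_1|)^s\to\zeta$. Then
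$$|\alpha_1|^{-s}L_s\to2\,{\rm Re}\Big(\frac{\zeta P}{\alpha_1-1}\Big)(A-I+bK_0).$$
On the span of the two dominant eigenvectors, this limit is ${\rm diag}(\zeta,\bar\zeta)(I+Z)$, where $Z$ has rank one and diagonal $(-\omega,-\bar\omega)$. Its trace is $2|1-\omega|$ and its determinant is $|1-\omega|^2-|\omega|^2$. It therefore has the eigenvalue $|1-\omega|+|\omega|>1$. So $F=L_s$ works for a large $s$. ∎

For $n=2$, the number $\omega$ is real only on the curve ${\rm Re}(\alpha_1^2(\bar\alpha_1-1))=0$. Case (ii) thus covers almost every nonreal $\alpha_1$ outside the unit disc, however large.

**Definition 2 (Tunable gains).** Let all eigenvalues of $A$ have modulus at least one. A nonempty bounded open set $\Omega$ of gains is *tunable* if there is a product $X$ of matrices $L_s$, of duration $T_0$, such that the following hold on $\Omega$.

(T1) $D$ and $X$ have simple real eigenvalues $\tau$ and $\Lambda$, strictly dominant in modulus, with $0<|\tau|<1$ and $|\Lambda|>r(A)^{T_0}$.

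(T2) The corresponding spectral projections satisfy $\Pi_D\Pi_X\neq0$ and ${\rm tr}(\Pi_DL_2)<0$.

(T3) For each $\mu\in[1,r(A)]$, the solution $\vartheta_\mu(K)\in(0,1)$ of $|\tau|^{1-\vartheta}|\Lambda|^{\vartheta/T_0}=\mu$ is not constant on any nonempty open set.

**Lemma 3 (Existence of tunable gains).**

(i) An admissible pair has a tunable set with $K_0$ in its closure.

(ii) If $n=1$ and $A=a\in(1,3)$, then $\mathcal I=\{K:\max(a,2a-2)<-bK<a+1\}$ is a union of tunable intervals.

*Proof.* (i) First take $K=K_0$. Since $L_{s+1}-L_s=A^s(D_0-I)$, the columns $L_se_1$ with $0\le s\le n$ span $\mathbb R^n$, and so do the rows $e_n^\top L_s$. Hence, for some $s$ and $s'$,
$$\limsup_m|e_n^\top L_{s'}F^mL_se_1|^{1/m}=r(F).$$
Set $L=L_{s'}F^mL_s$ and $X=LD^{n-1}$. At $K_0$ we have $X=Le_1e_n^\top$. For a suitable large $m$, its only nonzero eigenvalue $e_n^\top Le_1$ exceeds $r(A)^{T_0}$ in modulus.

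Let $\Omega$ consist of the gains for which $D$ has $n$ distinct eigenvalues in $(-\tau_0,0)$. By pole placement, $\Omega$ is open and connected, has $K_0$ in its closure, and shrinks to $K_0$ as $\tau_0\to0$. For small $\tau_0$, (T1) holds with $\tau$ the leftmost eigenvalue. The dominant left eigenvector of $D$ is close in direction to $e_n^\top$, and the dominant right eigenvector of $X$ is close in direction to $Le_1$. Hence $\Pi_D\Pi_X\ne0$.

Let $\chi_D$ be the characteristic polynomial of $D$. The identities $L_2=D^2-bK(D-I)$ and $\chi(z)=\chi_D(z)(1+K(zI-D)^{-1}b)$ give
$${\rm tr}(\Pi_DL_2)=\tau^2+(1-\tau)\frac{\chi(\tau)}{\chi_D'(\tau)}.$$
Here $\chi_D'(\tau)$ has sign $(-1)^{n-1}$ and modulus at most one, while $\chi(\tau)$ is close to $(-1)^n\det A$. So the trace is negative for small $\tau_0$.

Finally, $\vartheta_\mu$ is analytic on $\Omega$, is less than one, and tends to one as $K\to K_0$. This proves (T3).

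(ii) Here $\tau=a+bK\in(-1,0)$ and $L_s=1-G_s(1+|\tau|)$. Thus $L_2<0$, and $|L_s|/a^s\to(1+|\tau|)/(a-1)>1$. Near any given gain we can take $X=L_s$ with $s$ large. As $|\Lambda|$ increases with $|\tau|$, the function $\vartheta_\mu$ is strictly monotone. ∎

### B. Lifted representation of the network

In this subsection and the next, $(A,b)$ is controllable and has no eigenvalue in the open unit disc. We take $N\ge2$ and let $H$ be nonsingular and irreducible, with positive diagonal, nonpositive off-diagonal entries and $H_{11}=1$. Put $d=nN$ and $d'=n(N-1)$.

The first lemma lets us avoid any prescribed algebraic degeneracy. The last step of its proof is a classical argument about groups containing a pseudo-reflection; see [12, Ch. 1].

**Lemma 4 (Zariski density).** For generic $K$, no nonzero polynomial on $\mathbb C^{d\times d}$ vanishes at every $M_w$.

*Proof.* Let $b_i=e_i\otimes b$ and $k_i=e_i^\top H\otimes K$. The pattern of length one has lifted matrix $\mathcal D=I\otimes A+\sum_ib_ik_i$. For $j\in\mathbb Z$, put $c_{ij}=k_i(\mathcal D-I)\mathcal D^jb_i$.

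This rational function of $K$ vanishes at $0$ and has linear term $H_{ii}K(A-I)A^jb$. That term is nonzero unless $n=1$ and $A=1$, in which case the quadratic term $(H^2)_{ii}(Kb)^2$ is nonzero. So for generic $K$, all $c_{ij}\notin\{0,1,2\}$. By controllability of $(A,b)$ and invertibility of $A$ and $H$, it is also generic that $\mathcal D$ and $\mathcal D-I$ are invertible, $Kb\ne0$, and $(K,A)$ is observable.

The Zariski closure of a semigroup in $GL_d(\mathbb C)$ is a group. Let $\mathbb G$ be the closure of the invertible matrices $M_w$, and let $\mathfrak g$ be its Lie algebra.

The pattern of length two in which only follower $i$ skips time $1$ has lifted matrix $(I-b_i\ell_i)\mathcal D^2$, where $\ell_i=k_i(\mathcal D-I)\mathcal D^{-2}$. The nontrivial eigenvalue $1-c_{i,-2}$ of $I-b_i\ell_i$ is neither zero nor a root of unity. The powers of this matrix are therefore Zariski dense in a one-dimensional torus. Hence $\mathfrak g$ contains $b_i\ell_i$ and all its conjugates $\mathcal D^jb_i\ell_i\mathcal D^{-j}$.

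Let $\mathcal W\ne0$ be a $\mathfrak g$-invariant subspace. By observability, the rows $\ell_i\mathcal D^{-j}$ span the dual space, so $\mathcal W$ contains some $\mathcal D^jb_i$. Since all $c_{ij}\ne0$, it contains $\mathcal D^jb_i$ for this $i$ and every $j$. It therefore contains $x=(\mathcal D-I)^{-1}\mathcal D^2b_i$. Now $\ell_{i'}x=H_{i'i}Kb$, so $b_{i'}\in\mathcal W$ whenever $H_{i'i}\neq0$. Irreducibility of $H$ and controllability give $\mathcal W=\mathbb C^d$.

Choose a basis in which ${\rm diag}(1,0,\dots,0)\in\mathfrak g$. Taking commutators with this element shows that the block-diagonal part, the lower-left column and the upper-right row of any element of $\mathfrak g$ each lie in $\mathfrak g$. Let $\mathcal C\subseteq\mathbb C^{d-1}$ be the space of columns that occur. It is preserved by commutators with block-diagonal elements of $\mathfrak g$, so $\mathbb C\oplus\mathcal C$ is $\mathfrak g$-invariant. Hence all columns occur, and by transposition so do all rows. Together with ${\rm diag}(1,0,\dots,0)$, these generate $\mathfrak{gl}_d$. Thus $\mathbb G=GL_d(\mathbb C)$. ∎

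Call a pattern *solo* if followers $2,\dots,N$ trigger only at time $0$. Let $\mu_1\ge\dots\ge\mu_{d'}$ be the eigenvalue moduli of $I_{N-1}\otimes A$. Put $\mu_{d'+1}=1$, $\pi_0=1$ and $\pi_q=\mu_1\cdots\mu_q$.

**Lemma 5 (Solo patterns).** Let $I-D$ be invertible, and put $J=e_1\otimes I_n$.

(i) A solo pattern of length $T$, in which follower 1 has inter-event intervals $s_1,\dots,s_m$, has lifted matrix
$$M_w=R_T+J\,L_{s_m}\cdots L_{s_1}\,C. \tag{5}$$
Here $C$ is independent of the pattern, and $R_T$ depends on it only through $T$. Moreover, ${\rm rank}\,R_T\le d'+1$, and $\sigma_j(R_T)\le\mu_j^Te^{o(T)}$ for $j\le d'+1$.

(ii) Let $K$ be generic, let $\Pi\in\mathbb R^{n\times n}$ have rank one, and let $1\le q\le d'+1$. For $U,V\in\mathbb R^{d\times q}$, define $g_T$ and $h_T$ by
$$\det\big(U^\top(R_T+\eta J\Pi C)V\big)=g_T+\eta h_T.$$
Then, for $(U,V)$ outside a proper algebraic set,
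$$\limsup_T|g_Th_T|^{1/T}=\pi_q\pi_{q-1}. \tag{6}$$

*Proof.* (i) Quantities without a time argument refer to time $0$. Put $u_j=Kz_j$ and $v=\sum_{j\ge2}H_{1j}u_j$. Then
$$z_1(t+1)=Az_1(t)+bKz_1(t_k^1)+bv.$$
The point $z^*=(I-D)^{-1}bv$ is an equilibrium for every timing. So $z_1(T)=z^*+L_{s_m}\cdots L_{s_1}C\delta$, where $C\delta:=z_1-z^*$. For $j\ge2$,
$$\delta_j(T)=A^T(\delta_j+x_Tu_j),\qquad x_T=\sum_{l=1}^TA^{-l}b.$$
Since $\delta_1=z_1-\sum_{j\ge2}H_{1j}\delta_j$ at all times, (5) holds with $R_T=J_0\,{\rm diag}(1,I\otimes A^T)\,Q_T$. Here, with $\delta'=(\delta_j)_{j\ge2}$,
$$Q_T\delta=\big(v,(\delta_j+x_Tu_j)_{j\ge2}\big),\qquad J_0(v,\delta')=\Big((I-D)^{-1}bv-\sum_{j\ge2}H_{1j}\delta_j,\ \delta'\Big).$$
The map $J_0$ is injective and independent of $T$. The norm $\|Q_T\|$ grows at most polynomially, and $\sigma_j(A^T)^{1/T}$ tends to the $j$th eigenvalue modulus of $A$. This proves (i).

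(ii) *Step 1: two determinants.* Write $H=\begin{bmatrix}1&\mathbf h_r\\ \mathbf h_c&H'\end{bmatrix}$ and $y_j=K\delta_j$, so that $u=Hy$. For a row vector $\ell$, consider the map
$$(y_1,\delta')\mapsto\big(\ell y,(\delta_j+x_Tu_j)_{j\ge2}\big).$$
It fixes every vector with $y=0$. Its determinant is therefore $P_\ell(Kx_T)$, where
$$P_\ell(\beta)=\det\begin{bmatrix}\ell\\ [\,\beta\mathbf h_c\quad I+\beta H'\,]\end{bmatrix}.$$

For $\ell y=v$, a Schur complement gives
$$P_1(\beta)=\det(I+\beta H')\,\mathbf h_r(I+\beta H')^{-1}\mathbf h_c.$$
If the shortest cycle through follower 1 has length $j+2$, then $\mathbf h_rH'^j\mathbf h_c$ is a nonempty sum of nonzero terms of one sign. Hence $P_1\not\equiv0$.

Next take $\ell y=KC\delta=u_1-\psi v$, where
$$\psi=K(I-D)^{-1}b=\frac{\chi(1)}{\det(I-D)}-1.$$
This gives a polynomial $P_2(\beta;K)$ in $\beta$, with $P_2(0;K)=1-\psi\,\mathbf h_r\mathbf h_c=\det(CJ)$. The rational function $\psi$ either vanishes at $K=0$ or is identically $-1$. Since $\mathbf h_r\mathbf h_c\ge0$, we get $P_2(0;0)\ge1$. In particular, $C$ is onto for generic $K$.

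Because $Ax_{T+1}=b+x_T$, the sequence $x_T$ does not tend to zero. So there is an infinite set $\mathcal T$ along which one of the following holds.

- $x_T\to x\ne0$. Then $P_1(Kx)$ and $P_2(Kx;K)$ are nonzero rational functions of $K$.
- $\|x_T\|\to\infty$ and $x_T/\|x_T\|$ converges. Then, for generic $K$, we have $|Kx_T|\to\infty$ and $P_2(\cdot\,;K)\not\equiv0$.

In either case, for generic $K$, both determinants stay bounded away from zero for large $T\in\mathcal T$.

*Step 2: singular values.* By the first determinant, $\|\wedge^{d'+1}R_T\|$ is at least a positive constant times $\pi_{d'+1}^T$ along $\mathcal T$. The upper bounds in (i) must then all be attained, so $\|\wedge^qR_T\|=\pi_q^Te^{o(T)}$ along $\mathcal T$.

Let $S_T:\ker C\to\mathbb R^{d'}$ be the map $\delta\mapsto\delta'(T)$. Every $(y_1,\delta')$ with $u_1=\psi v$ comes from a vector of $\ker C$, namely $J_0(v,\delta')$. The second determinant therefore gives, in the same way, $\|\wedge^{q-1}S_T\|=\pi_{q-1}^Te^{o(T)}$ along $\mathcal T$.

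*Step 3: conclusion.* Regard $g_T$ and $h_T$ as polynomials in $(U,V)$. Every $q$-minor of $R_T$ is a value of $g_T$ at a fixed point.

For $h_T$, take the last $q-1$ columns of $V$ in $\ker C$ and the last $q-1$ columns of $U$ in $\ker J^\top$. Choose the first columns so that $U^\top J\Pi CV=e_1e_1^\top$. In this way every $(q-1)$-minor of $S_T$ is a value of $h_T$ at a fixed point.

By compactness, polynomials of bounded degree satisfy $\|gh\|\ge c\|g\|\|h\|$ for some $c>0$. Together with (i), this gives $\limsup\|g_Th_T\|^{1/T}=\pi_q\pi_{q-1}$.

Now $g_Th_T$ is a finite sum
$$\sum_{\zeta,j}c_{\zeta,j}(U,V)\,T^j\zeta^T, \tag{7}$$
whose bases $\zeta$ are products of eigenvalues of $A$, including the empty product. The growth rate of such a sum is the largest $|\zeta|$ with a nonzero coefficient. So some $c_{\zeta,j}$ with $|\zeta|=\pi_q\pi_{q-1}$ is a nonzero polynomial, and (6) holds wherever it does not vanish. ∎

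### C. Stability analysis

The next lemma is the main step. It produces exact zeros although the triggering times are integers.

**Lemma 6 (Exact cancellation).** Let $O$ be a nonempty open subset of a tunable set, and let $1\le q\le d'+1$. Let $U,V:O\to\mathbb R^{d\times q}$ be continuous with full column rank. Then there are $K\in O$ and a pattern $w$ such that $\det(U^\top M_wV)=0$ at $K$.

*Proof.* We may assume that $O$ is a ball. Pick a generic $K_1\in O$, and put $\Pi=\Pi_D\Pi_X$. Applying Lemma 4 twice gives patterns $w_1,w_2$ such that the pair $(M_{w_2}^\top U,M_{w_1}V)$ satisfies (6) at $K_1$. We rename this pair $(U,V)$. It suffices to prove the claim for it, since $w_1$ and $w_2$ can be attached to the pattern found.

The sequence $(g_Th_T)(K_1)\cdot(g_Th_T)(K_2)$ has the form (7), with fixed bases and with coefficients continuous in $K_2$. Its growth rate is $(\pi_q\pi_{q-1})^2$ at $K_2=K_1$, and hence for all nearby $K_2$. Each of its four factors obeys the upper bound from Lemma 5(i). So, for each such $K_2$, there is an infinite set of $T$ along which
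$$|g_T|=\pi_q^Te^{o(T)},\qquad|h_T|=\pi_{q-1}^Te^{o(T)}\qquad\text{at both }K_1\text{ and }K_2. \tag{8}$$

By (T3), there are gains $K_2$ arbitrarily close to $K_1$ with $\vartheta_{\mu_q}(K_2)\ne\vartheta_{\mu_q}(K_1)$. Let $\vartheta$ be the midpoint of these two values. Put $m=\lfloor\vartheta T/T_0\rfloor$, and split $T-2-mT_0=m_1+m_2$ with $|m_1-m_2|\le1$. Consider the two solo patterns of length $T$ given by
$$L^+=D^{m_1}D^2D^{m_2}X^m,\qquad L^-=D^{m_1}L_2D^{m_2}X^m.$$
With $\eta=\tau^{m_1+m_2}\Lambda^m$, conditions (T1) and (T2) give
$$L^\pm=\eta\big(\theta^\pm\Pi+O(e^{-cT})\big),\qquad\theta^+=\tau^2>0,\quad\theta^-={\rm tr}(\Pi_DL_2)<0.$$
One constant $c>0$ serves all $K_2$ near $K_1$.

The limit $\nu=\lim|\eta|^{1/T}$ equals $|\tau|^{1-\vartheta}|\Lambda|^{\vartheta/T_0}$. It is less than $\mu_q$ at one of the two gains and greater than $\mu_q$ at the other. We fix $K_2$ so close to $K_1$ that $\nu<\mu_qe^{c/2}$ at both.

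Let $f^\pm=\det(U^\top(R_T+JL^\pm C)V)$, and expand it by degree in $L^\pm$. The term of degree zero is $g_T$. The term of degree one is $\eta\theta^\pm h_T$, up to an error of at most $|\eta|\pi_{q-1}^Te^{-cT+o(T)}$. By Laplace expansion, the term of degree $j\ge2$ is at most a constant times
$$\|\wedge^jL^\pm\|\,\|\wedge^{q-j}R_T\|\le|\eta|^je^{-(j-1)cT}\pi_{q-j}^Te^{o(T)}\le|\eta|\,\pi_{q-1}^T\big(|\eta|\mu_q^{-T}e^{-cT}\big)^{j-1}e^{o(T)}.$$
Here we used that $\Pi$ has rank one and that $\pi_{q-1}\ge\pi_{q-j}\mu_q^{j-1}$. Therefore, at both gains,
$$|f^\pm-g_T-\eta\theta^\pm h_T|\le|\eta|\,\pi_{q-1}^Te^{-cT/2+o(T)}.$$

Take a large $T$ from the set in (8). At the gain with $\nu<\mu_q$, the term $g_T$ dominates, so $f^+f^->0$. At the other gain, the term $\eta\theta^\pm h_T$ dominates, so $f^+f^-<0$. Hence $f^+$ or $f^-$ vanishes on the segment between the two gains. ∎

The following descent uses the device of Bochi and Morris [11]: insert a matrix between two high powers of another so that the leading term cancels.

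**Lemma 7 (Arbitrarily fast contraction).** Let $\Omega$ be tunable and $\epsilon>0$. There is $\tau_1>0$ such that, on an open dense subset of $\{K\in\Omega:|\tau|<\tau_1\}$, each gain has a pattern with $r(M_w)<\epsilon^{|w|}$. If $n=1$, this holds on an open dense subset of $\Omega$.

*Proof.* Put $r_q(K)=\inf_wr(\wedge^qM_w)^{1/|w|}$. The sets $\{r_q<x\}$ are open. We first prove the following claim for $1\le q\le d'+1$.

*If $r_{q+1}<x$ on an open set $O\subseteq\Omega$, then $r_q<(C_0^{q-1}x)^{1/2}$ on a dense subset of $O$.*

Inside any nonempty open subset of $O$, choose a smaller one, $O'$, on which a single pattern $w$ satisfies $r(\wedge^{q+1}M_w)<x^{|w|}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalue moduli of $M=M_w$, and let $\lambda_{d+1}=0$. By (3),
$$(\lambda_1\cdots\lambda_q)(\lambda_1\cdots\lambda_{q-1}\lambda_{q+1})=r(\wedge^{q-1}M)\,r(\wedge^{q+1}M)<(C_0^{q-1}x)^{|w|}. \tag{9}$$
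If $\lambda_q=\lambda_{q+1}$ at some point of $O'$, then (9) gives the required bound at that point.

Otherwise, the dominant $q$-dimensional right and left invariant subspaces of $M$ have locally continuous real bases $V$ and $U$. Lemma 6 gives $K\in O'$ and a pattern $w'$ with $\det(U^\top M_{w'}V)=0$. At this gain, the dominant spectral projection $\mathcal P$ of $\wedge^qM$ satisfies $\mathcal P(\wedge^qM_{w'})\mathcal P=0$. The other eigenvalues of $\wedge^qM$ have modulus at most $\lambda_1\cdots\lambda_{q-1}\lambda_{q+1}$. Hence
$$\limsup_m\|\wedge^q(M^mM_{w'}M^m)\|^{1/m}$$
is at most the left side of (9). The corresponding pattern has length $2m|w|+|w'|$, which proves the claim.

It remains to start the descent. If $n=1$, then $d'+2>d$, so $r_{d'+2}=0$. If $n\ge2$, use the solo pattern in which follower 1 always triggers. By Lemma 5(i), $\sigma_{d'+2}(M_w)\le\|JD^TC\|$, and so $r_{d'+2}\le C_0^{d'+1}|\tau|$.

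Now apply the claim for $q=d'+1,\dots,1$. The resulting bound on $r_1$ holds on an open dense set, and it tends to zero with the initial bound on $r_{d'+2}$. ∎

### D. Consensus and design

We return to general $(A,B)$ and $H$.

**Theorem 1 (Consensus without an eigenratio condition).** Let Assumptions 1 and 2 hold, and let $\gamma\in(r_{\rm s},1)$ and $\varphi>0$. Then there are a gain $K$ and a pattern $w$ of load at most $\varphi$ such that $(K,w)$ achieves consensus at rate $\gamma$.

*Proof.* If $A$ is Schur, take $K=0$ and a long pattern with no trigger after time $0$. Otherwise, we use Wonham's triangular form [13].

Let $\mathcal X_0$ be the stable subspace of $A$. Let $\mathcal X_l$ be the sum of $\mathcal X_{l-1}$ and the cyclic subspace generated by the $l$th column of $B$, discarding columns that add nothing. By stabilizability, the chain ends at $\mathbb R^n$. Each quotient $\mathcal X_l/\mathcal X_{l-1}$ carries a controllable single-input pair $(A_l,b_l)$. In case (b) this pair is admissible by hypothesis. In case (a) its real eigenvalues are positive, so $\det A_l>0$ and Lemma 2(i) applies.

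In a basis adapted to the chain, let input $l$ apply a gain $K_l$ to the $l$th block of $z_i$, and set the discarded inputs to zero. Order the followers by strongly connected components. Every $M_w$ is then block triangular. One diagonal block comes from the stable modes and has spectral radius $r_{\rm s}^{|w|}$. Each of the others is the lifted matrix of one pair $(A_l,b_l)$ on one component. Call these the *pieces*, and let $m$ be their number.

Take the tunable sets of Lemma 3(i), and a constant $C_0$ for which (3) holds for all pieces. Choose an integer $j\ge1$ with $(m+1)/(m+j)\le\varphi$. Then choose $\epsilon>0$ with $\epsilon C_0^{m+j-1}<\gamma^{m+j}$.

By Assumption 1, each component contains a follower with $H_{ii}=1$. So Lemma 7 applies to every component with at least two followers. For a single follower, triggering at every step gives spectral radius $|\tau|$. Intersecting finitely many open dense sets near each deadbeat gain, we find gains $K_l$ for which every piece has a pattern of rate $\epsilon$.

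By repetition, we may assume that these $m$ patterns have a common length $T$, and that each has norm below $\epsilon^T$ on its own piece. Extend each to the whole network by letting the other followers trigger only at time $0$. Concatenate them, and append a pattern of length $jT$ with no trigger after its start.

The result has length $(m+j)T$, and each follower triggers at most $mT+1$ times. Every piece has norm at most $(\epsilon C_0^{m+j-1})^T<\gamma^{(m+j)T}$. ∎

**Theorem 2 (One gain for all normalized networks).** Let $n=p=1$, $A=a\in(1,3)$ and $B=b\neq0$. There is a residual, hence dense, set of gains in the interval $\mathcal I$ of Lemma 3, each with the following property. On every graph with a leader-rooted spanning tree and rational normalized weights, some pattern achieves consensus. If the followers are also strongly connected and $N\ge2$, every rate $\gamma\in(0,1)$ is achieved.

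*Proof.* There are countably many possible components with at least two followers. For each of them and each rational $\epsilon>0$, Lemmas 3(ii) and 7 give an open dense subset of $\mathcal I$. The intersection of these sets is residual.

Fix a gain in the intersection. Run each component on its own pattern, over a common period, and let singleton components trigger at every step. The singletons are stable because $|a+bK|<1$. Block triangularity finishes the proof. ∎

**Corollary 1 (Data-driven design).** Let the graph and the true system satisfy Assumptions 1 and 2, and fix $\gamma$ and $\varphi$ as in Theorem 1. There is $\nu_0>0$, depending on all of these, such that whenever $\varepsilon<\nu_0\underline\sigma$, some rational gain and some pattern of load at most $\varphi$ satisfy
$$\|M_w(A,B,K)\|<\gamma^{|w|}\quad\text{for all }[A\ B]\in\Sigma. \tag{10}$$
If the data, the weights, $\varepsilon$, $\gamma$ and $\varphi$ are rational, such a pair can be computed without knowing the true system.

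*Proof.* Repeat the pattern of Theorem 1 until the norm inequality holds for the true system. The inequality survives small changes of $(A,B,K)$, and $\Sigma$ lies within $2\nu_0$ of the true system. This proves existence.

For given $K$ and $w$, (10) is a first-order statement over the reals with rational coefficients, so it is decidable [14]. An enumeration of rational gains and patterns therefore terminates. ∎

**Remark 1 (Comparison with prior art).** Unlike [7]–[9], Theorem 1 uses no filter and no change of gain. Its proof does not follow from the results of [11]. Those results perturb the matrices themselves and, in higher dimensions, may enlarge the set of matrices. Here a system of dimension $nN$ can be perturbed only through $n$ gain entries, and Lemmas 4–6 show that this suffices.

**Remark 2 (What is not claimed).** The design is centralized and the execution is distributed, as in [1]. The followers need a common time base, and the pattern depends on the graph even in Theorem 2. We give no bound on the length of the pattern, the transient peak, or $\nu_0$. The construction should be expected to be poor in all three.

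## IV. Numerical Examples

Both examples have two scalar followers and can be checked by hand.

### A. Consensus from noisy data

Take the path leader–1–2 with unit weights, so that $H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$. Its eigenvalues are $\lambda_\pm=(3\pm\sqrt5)/2$, and (1) reads $a<3/\sqrt5\approx1.342$.

The state samples $(0,1,1.4)$, the inputs $(1,0)$ and the noise bound $\varepsilon=0.02$ give
$$\Sigma=\{(a,b):(a-1.4)^2+(b-1)^2\le0.02^2\}.$$
By Lemma 1, no system in $\Sigma$ reaches consensus on a common clock, whatever the gain.

Now let $K=-1.14$, and let follower 2 skip every second step. With $k=1.14\,b$,
$$M_w=\begin{bmatrix}(a-2k)^2+k^2&k(2a-3k)\\(a+1)k&a^2-(a+1)k\end{bmatrix}.$$
For $a\in[1.38,1.42]$ and $k\in[1.1172,1.1628]$, we have
$${\rm tr}\,M_w=2(a-1.25k)^2+1.875k^2-k\in(1.22,1.39),$$
$$\det(I-M_w)=(a+1)(1+a-2k)(k\lambda_--a+1)(k\lambda_+-a+1)\in(0,0.08).$$
Hence $\det M_w\in(0.22,0.47)$, and the Jury test shows that $M_w$ is Schur. Omitting a quarter of the transmissions gives consensus for every system in $\Sigma$.

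### B. Finite-time consensus

Let $a=3$, $b=1$ and $H=\begin{bmatrix}3&-1\\-3&3\end{bmatrix}$. By Lemma 1, a common clock requires $a<\sqrt3$. Take $K=-3/2$, and let follower 1 skip every second step. Then
$$M_w=\begin{bmatrix}-9&6\\-27/2&9\end{bmatrix},\qquad M_w^2=0.$$
Both followers reach the leader exactly after four steps. This agent lies outside both Lemma 2 and Theorem 2, so the effect extends beyond their hypotheses.

## V. Conclusions

For the agents and graphs in Assumptions 1 and 2, the eigenratio places no limit on consensus under a static gain once each follower chooses its own triggering times. The rate is limited at most by the stable open-loop modes, the communication load can be arbitrarily small, and sufficiently accurate data suffice for the design. Two questions remain open: how far Assumption 2 can be weakened, and how the shortest successful pattern and its noise margin depend on the graph.
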